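# The Approximation Order of Hierarchical Gaussian Networks on Dyadic Grids

Claude

*Autonomous unpublished manuscript*

***Abstract*—A hierarchical radial basis function (HRBF) network adds Gaussian layers whose scale and grid spacing are halved together, so that their ratio ρ is fixed. The accuracy that such a network can reach with the best choice of weights is studied here, for aligned dyadic grids on the whole space $\mathbb R^D$. The approximation order is finite for every ρ, even on band-limited targets. For fixed $D$ and in every $L^p$ norm, it equals $\pi^2\rho^2/(3\ln2)$ up to an error exponentially small in $\rho^2$. Interpolating the residuals layer by layer attains it, up to the same error. The same threshold limits the number of derivatives that can be approximated. For $\rho=1.465$ and $D\le2$, the networks are dense in the Sobolev space $W^{l,p}$, $1\le p<\infty$, exactly when the integer $l$ is at most 10. For the Gaussian $e^{-|x|^2/2}$ and $D\le4$, they are dense exactly when $l\le9$. For these systems, this answers a spanning question of Bui and Laugesen.**

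***Index Terms*—Approximation order, Gaussian affine systems, multiscale approximation, radial basis function (RBF) networks, Sobolev spaces.**

## I. Introduction

Multiscale models reconstruct a surface by adding finer and finer corrections to a coarse outline. In the HRBF networks of Ferrari, Maggioni, and Borghese [1], each correction is produced by a grid of Gaussians. It is shown in [1] that the spaces spanned by the layers are not nested. The whole network can therefore represent more than its finest layer, in contrast with a multiresolution analysis. We ask how much more: what order of approximation can the hierarchy reach, if all its weights are chosen together in the best way?

Earlier results do not decide whether this order is finite. A single Gaussian layer with a fixed ratio ρ of scale to spacing has a saturation error which refinement does not remove [2]. All the layers together do span $L^p$, $1\le p<\infty$ [3]. If the grids are replaced by continuous convolutions, as in the Appendix of [1], residual correction converges faster than any power of the scale on sufficiently smooth periodic targets [4]. Every order is also available when the centers and scales are free [5], [6].

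The closest work on the discrete hierarchy is by Hubbert and Levesley [7]. For univariate periodic quasi-interpolation with $\rho=\sqrt2$, they bound the error after $J$ layers by a multiple of $0.9^J$, plus a very small term which grows with $J$. Bui and Laugesen [8] gave spanning criteria in Sobolev spaces under Strang–Fix conditions. The Gaussian does not satisfy these conditions, and they left its case open.

We show that the order is finite and, up to an exponentially small error, equal to

$$s_0=\frac{\pi^2\rho^2}{3\ln 2}.$$

The main result is a lower bound on the error which holds for all weights, and hence for all learning rules. To our knowledge, no such bound was available for this hierarchy. A nearly matching upper bound is proved for the multilevel interpolation of Floater and Iske [9].

Section II defines the network and its order, and Section III proves the two bounds. They are applied to specific networks in Section IV and discussed in Section V. Section VI concludes, and the Appendix contains the proof of the main technical lemma.

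## II. HRBF Networks and Their Order

### A. The Network

Let the first grid have unit spacing, and put

$$g(x)=e^{-|x|^2/\rho^2},\qquad q=e^{-\pi^2\rho^2}.$$

With the convention $\hat f(\omega)=\int f(x)e^{-2\pi i x\cdot\omega}dx$, the transform $\hat g(\omega)$ is a positive multiple of $q^{|\omega|^2}$. The *units* of layer $j\ge0$ are the functions $g(2^jx-k)$, $k\in\mathbb Z^D$. Let $U_J$ be the space of networks

$$v(x)=\sum_{j=0}^J\sum_{k\in\mathbb Z^D}w_{k,j}\,g(2^jx-k)\tag{1}$$

with bounded real weights. No bound is prescribed in advance. A network is *finite* if only finitely many weights are nonzero, as in the partially filled grids of [1].

All targets are real, and Sobolev indices $l$ are nonnegative integers. Constants $C,c>0$ never depend on the number of layers or on the weights.

### B. The Order

For $1\le p\le\infty$, let

$$E_J(f)_p=\inf_{v\in U_J}\|f-v\|_{L^p(\mathbb R^D)}.$$

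*Definition 1:* The *order* $s_*=s_*(\rho,D,p)$ is the supremum of the $s$ such that $E_J(f)_p=O(2^{-Js})$ for every $f$ with $\hat f\in C_c^\infty$.

The bounds on $s_*$ involve the constants

$$\lambda=q^{1/3}(1+q)\Big(\sum_{n\in\mathbb Z}q^{n^2/6}\Big)^D,\qquad 
\Lambda=q^{-1/3}\big(1+2q^{1/9}+3q^{1/3}\big),\tag{2}$$

and the exponents

$$s_-=-\log_2\lambda,\qquad s_+=\log_2\Lambda .$$

Since $q^{-1/3}=2^{s_0}$, both exponents are $s_0+O(q^{1/9})$ as $\rho\to\infty$ with $D$ fixed.

## III. Approximation Capabilities of the Hierarchy

Section III-A proves that $s_*\ge s_-$. Sections III-B and III-C construct and estimate a sequence of Fourier amplitudes which is orthogonal to the first $m$ layers. The lower bound is derived in Section III-D, and the two bounds are combined in Section III-E.

### A. Interpolating the Residuals

For a Schwartz function $f$, the interpolant by layer $j$ on the grid $2^{-j}\mathbb Z^D$ is given by

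$$\widehat{I_jf}(\omega)=\chi(2^{-j}\omega)\sum_k\hat f(\omega+2^jk),\qquad 
\chi(\omega)=\frac{q^{|\omega|^2}}{\sum_kq^{|\omega+k|^2}}.\tag{3}$$

This is $\hat g(2^{-j}\omega)$ times a smooth periodic function. Hence the weights of $I_jf$ decay rapidly, and $I_jf$ is a Schwartz function. Define the residuals by

$$r_{-1}=f,\qquad r_j=r_{j-1}-I_jr_{j-1}.$$

Then $f-r_J\in U_J$.

As in Wendland's analysis of compactly supported kernels [10], each residual is measured in a norm adapted to its scale. We use

$$\|f\|_{(j)}=\int|\hat f(\omega)|\,q^{-|2^{-j}\omega|^2/2}\,d\omega .$$

*Lemma 1:* For every $\rho>0$, $\ \|f-I_jf\|_{(j)}\le\lambda\|f\|_{(j-1)}$.

*Proof:* By scaling, take $j=0$. Since $1-\chi(\omega)=\sum_{k\ne0}\chi(\omega+k)$, (3) and a change of variables give

$$\|f-I_0f\|_{(0)}\le\int|\hat f(\omega)|\,q^{-2|\omega|^2}M(\omega)\,d\omega,$$

where

$$M(\omega)=q^{2|\omega|^2}\sum_{k\ne0}\chi(\omega+k)\big(q^{-|\omega|^2/2}+q^{-|\omega+k|^2/2}\big).$$

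Use $\chi(\omega+k)\le q^{|\omega+k|^2-|\omega|^2}$ and complete the squares:

$$M(\omega)\le\sum_{k\neq0}q^{|k|^2/3}\big(q^{|3\omega+2k|^2/6}+q^{|3\omega+k|^2/6}\big)
\le(q^{1/3}+q^{4/3})\sum_{k\in\mathbb Z^D}q^{|3\omega+k|^2/6}.$$

By Poisson summation, the last sum has positive Fourier coefficients, so it is largest at $\omega=0$. Thus $M\le\lambda$. ■

*Theorem 1:* Let $\rho>0$. Suppose that $\hat f\in C_c^\infty$, or that $f(x)=g(x/2)$. Then, for every multi-index $\beta$,

$$|\partial^\beta r_J(x)|\le C\,2^{-J(s_--|\beta|)}(1+|x|)^{-D-1}.\tag{4}$$

*Proof:* Put $[f]_j=\sum_{|\alpha|\le D+1}\|x^\alpha f\|_{(j)}$. For the stated targets, $[f]_{-1}<\infty$.

Differentiate (3) with $r_{j-1}$ in place of $f$. When no derivative falls on $\chi$, Lemma 1 applies to $x^\alpha r_{j-1}$. Each remaining term is a constant times

$$2^{-j|\gamma|}(\partial^\gamma\chi)(2^{-j}\omega)\sum_k\partial^{\alpha-\gamma}\hat r_{j-1}(\omega+2^jk),\qquad\gamma\ne0.$$

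Its weighted integral is at most $C2^{-j}[r_{j-1}]_{j-1}$, because $\sum_k|\partial^\gamma\chi(\omega+k)|q^{-|\omega+k|^2/2}$ is bounded. Therefore

$$[r_J]_J\le[f]_{-1}\prod_{j=0}^J(\lambda+C2^{-j})\le C\lambda^J.$$

Finally, for $|\alpha|\le D+1$,

$$|x^\alpha\partial^\beta r_J(x)|\le C\int|\partial^\alpha(\omega^\beta\hat r_J)|\,d\omega\le C2^{J|\beta|}[r_J]_J.\qquad■$$

*Corollary 1:* Let $0\le l<s_-$. The finite networks are dense in $W^{l,p}(\mathbb R^D)$ for $1\le p<\infty$. If $l\ge1$, then for $1\le p\le\infty$,

$$E_J(f)_p\le C2^{-Jl}\|f\|_{W^{l,p}}.\tag{5}$$

*Proof:* Functions with $\hat f\in C_c^\infty$ are dense in $W^{l,p}$ for $p<\infty$. For these functions, (4) gives $r_J\to0$ in $W^{l,p}$. The weights are summable, so the networks can be truncated. This proves density.

For (5), take a Littlewood–Paley decomposition $f=\sum_{j\ge0}f_j$, with $\hat f_j$ supported in $2^j[-\frac14,\frac14]^D$ and $\|f_j\|_{L^p}\le C2^{-jl}\|f\|_{W^{l,p}}$. Choose a real $\varphi$ with $\hat\varphi\in C_c^\infty((-\frac12,\frac12)^D)$ and $\hat\varphi=1$ on $[-\frac14,\frac14]^D$. The sampling theorem and the Plancherel–Pólya inequality give

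$$f_j(x)=\sum_kf_j(2^{-j}k)\varphi(2^jx-k),\qquad 
\|(f_j(2^{-j}k))_k\|_{\ell^p}\le C2^{jD/p}\|f_j\|_{L^p}.$$

For $j\le J$, replace $\varphi$ by its approximant in $U_{J-j}$ from Theorem 1. The result lies in $U_J$, and by (4) it differs from $f_j$ by at most $C\lambda^{J-j}\|f_j\|_{L^p}$ in $L^p$. Since $\lambda<2^{-l}$, summing these errors and discarding the terms with $j>J$ proves (5). ■

### B. Amplitudes Orthogonal to the Layers

Assume $\rho\ge1$ until the end of Section III-D. As is usual for shift-invariant spaces [11], we group the univariate frequencies into sets $z+\mathbb Z$. Here $z$ is allowed to be complex, in the open square

$$\Delta=\{z\in\mathbb C:\ |\operatorname{Re}z-\tfrac14|+|\operatorname{Im}z|<\tfrac14\}.$$

If $z\in\Delta$, then

$$z_0=z/2,\qquad z_1=(1-z)/2$$

also lie in $\Delta$.

We assign an amplitude $u_m(z,k)$ to each frequency $z+k$, $k\in\mathbb Z$. Start with $u_0(z,0)=1$ and $u_0(z,k)=0$ for $k\ne0$. Given $u_m$, put

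$$F_{m,n}(z)=\sum_ku_m(z,k)\,q^{4^n(z+k)^2},\qquad 
b_m(z)=\frac{F_{m,1}(z_0)}{F_{m,1}(z_1)},\tag{6}$$

and define

$$u_{m+1}(z,2k)=u_m(z_0,k),\qquad u_{m+1}(z,-1-2k)=-b_m(z)\,u_m(z_1,k).\tag{7}$$

The frequencies in (7) are related by

$$z+2k=2(z_0+k),\qquad z-1-2k=-2(z_1+k).\tag{8}$$

Hence, for $n\ge0$,

$$F_{m+1,n}(z)=F_{m,n+1}(z_0)-b_m(z)F_{m,n+1}(z_1).\tag{9}$$

The difficulty is the division in (6). Already $F_{1,1}(z)=q^{4z^2}(1-q^{3(1-2z)})$ vanishes at $z=1/2$, and the recursion visits points arbitrarily close to $1/2$. The next lemma, proved in the Appendix, controls these divisors uniformly in $m$.

*Lemma 2:* No $F_{m,1}$ vanishes in $\Delta$, so all the amplitudes are holomorphic there. With $\xi=\operatorname{Re}z$,

$$|b_m(z)|\le\frac{q^{2\xi-1}}{(1-q^{1/3})(1-q^{3\xi})}.\tag{10}$$

Moreover, $F_{m,1}(\xi)\ge\frac12q^{4\xi^2}$ for real $\xi\in(0,\frac13]$.

*Lemma 3:* We have $u_m(z,0)=1$. For $0\le j<m$ and every integer $a$,

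$$\sum_{k\equiv a\ (\mathrm{mod}\ 2^j)}u_m(z,k)\,q^{(z+k)^2/4^j}=0.\tag{11}$$

*Proof:* The first claim follows from (7). For the second, pass from $m$ to $m+1$. When $j=0$, the sum is $F_{m+1,0}(z)$, which vanishes by (6) and (9). When $j\ge1$, all indices in the sum have the same parity. By (7) and (8), it is a multiple of a sum of the form (11) for $u_m$ and layer $j-1$, at $z_0$ or $z_1$. It vanishes by induction. ■

### C. Growth of the Amplitudes

Let $Z_0=\{0\}$ and $Z_j=\{-2^{j-1},\dots,2^{j-1}-1\}$ for $j\ge1$. Then $Z_{j+1}=2Z_j\cup(-1-2Z_j)$, and $u_m(z,\cdot)$ is supported in $Z_m$. On $(0,\frac12]$, define

$$\Psi(\xi)=q^{(4\xi-2)/3}h(\xi),\qquad 
h(\xi)=\begin{cases}1/(3\xi),&\xi\le\frac13,\\ e^{6\xi-2},&\xi\ge\frac13.\end{cases}$$

*Lemma 4:* For $0\le j\le m$ and $z\in\Delta$,

$$S_{m,j}(z):=\sum_{k\in Z_j}|u_m(z,k)|\le\Lambda^j\,\Psi(\operatorname{Re}z).$$

*Proof:* We have $S_{m,0}=1\le\Psi$ and

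$$S_{m+1,j+1}(z)=S_{m,j}(z_0)+|b_m(z)|S_{m,j}(z_1).$$

It therefore suffices to prove, with $\xi=\operatorname{Re}z$, that

$$\Psi(\xi/2)+|b_m(z)|\,\Psi((1-\xi)/2)\le\Lambda\Psi(\xi).\tag{12}$$

By (10), the left side divided by $q^{-1/3}\Psi(\xi)$ is at most

$$T(\xi)=A(\xi)+\frac{B(\xi)}{(1-q^{1/3})(1-q^{3\xi})},$$

where

$$A(\xi)=q^{(1-2\xi)/3}\frac{h(\xi/2)}{h(\xi)},\qquad B(\xi)=\frac{h((1-\xi)/2)}{h(\xi)}.$$

Put $K=(1-q^{1/3})^{-2}$. Since $q^{1/3}<0.04$, we have $K\le1+3q^{1/3}$. It remains to show that $T\le2q^{1/9}+K$.

Suppose $\xi\le1/3$, and write $t=3\xi$. Then $A\le2q^{1/9}$ and $B=te^{1-t}$. Moreover,

$$\frac{te^{1-t}}{1-q^t}\le\frac1{1-q^{1/3}}.$$

For $t\ge1/3$, this follows from $te^{1-t}\le1$. For $t\le1/3$, it follows because $t/(1-q^t)$ is increasing and $e<3$. The bound on $T$ follows.

On $[\frac13,\frac12]$ we have $T\le A+KB$. Both $A$ and $B$ are log-convex there, so it is enough to check the endpoints. At $1/3$, the value of $A+KB$ is $2q^{1/9}+K$. At $1/2$, we have $A=B=4/(3e)<1/2$, so the value is less than $K$. ■

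### D. A Lower Bound for All Weights

*Theorem 2:* Let $\rho\ge1$ and $1\le p\le\infty$. Let $f$ be any nonzero Schwartz function with $\hat f$ supported in $[-\frac12,\frac12]^D$, or let $f(x)=g(x/2)$. Then

$$E_J(f)_p\ge c\,2^{-Js_+}\qquad\text{for all }J.\tag{13}$$

For every integer $l>s_+$, there is also $c>0$ such that

$$\|\partial_1^l(f-v)\|_{L^p}\ge c\qquad\text{for all }J\text{ and all }v\in U_J.\tag{14}$$

*Proof:* Write $x=(x_1,x')$. Take $\eta\in C_c^\infty(0,\frac12)$ and a real Schwartz function $\psi(x')$, omitting $\psi$ if $D=1$. For $l\ge0$, define the Schwartz function

$$\Phi_{m,l}(x)=\psi(x')\sum_k\int\eta(\xi)\,\frac{u_m(\xi,k)}{(2\pi i(\xi+k))^l}\,e^{-2\pi i(\xi+k)x_1}\,d\xi .$$

Then $(-\partial_1)^l\Phi_{m,l}=\Phi_{m,0}$. For a Schwartz function $f$, set $f_\psi(x_1)=\int f(x_1,x')\psi(x')\,dx'$. We have

$$\int f\,\Phi_{m,0}\,dx=\int\eta(\xi)\sum_ku_m(\xi,k)\,\widehat{f_\psi}(\xi+k)\,d\xi .\tag{15}$$

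*1) Orthogonality to the network.* For a unit of layer $j<m$, the transform appearing in (15) is $q^{\omega^2/4^j}$ times an exponential of period $2^j$. By (11), the sum over each residue class modulo $2^j$ vanishes. Dominated convergence gives $\int v\,\Phi_{m,0}=0$ for every $v\in U_{m-1}$.

*2) Pairing with the target.* For a band-limited target as in the statement, only $k=0$ contributes to (15). The pairing is therefore $\int\eta\,\widehat{f_\psi}$, independently of $m$. Choose $\psi$ with $f_\psi\neq0$. Since $f_\psi$ is real, its transform does not vanish identically on $(0,\frac12)$. Thus $\eta$ can be chosen to make the pairing nonzero.

For $f(x)=g(x/2)$, choose $\psi>0$ and a nonzero $\eta\ge0$ supported in $(0,\frac13)$. The pairing is a fixed positive multiple of $\int\eta F_{m,1}$, which is bounded below by Lemma 2.

In both cases, $|\int f\,\Phi_{m,0}|\ge c$ for all $m$.

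*3) Size of the test functions.* Apply Cauchy's formula on circles in $\Delta$ of a fixed radius, centered on $\operatorname{supp}\eta$. Lemma 4 gives

$$\sum_{k\in Z_j}|\partial_\xi^\nu u_m(\xi,k)|\le C\Lambda^j\qquad(\nu\le2,\ j\le m,\ \xi\in\operatorname{supp}\eta).$$

For $k\in Z_j\setminus Z_{j-1}$, with $Z_{-1}=\emptyset$, we have $|\xi+k|\ge c2^j$ on this support. Estimating the integrals directly, and also after two integrations by parts in $\xi$, gives

$$|\Phi_{m,l}(x)|\le C\,\frac{|\psi(x')|}{1+x_1^2}\sum_{j=0}^m(2^{-l}\Lambda)^j .$$

With $p'$ the conjugate exponent, $\|\Phi_{m,0}\|_{L^{p'}}\le C\Lambda^m$, and $\|\Phi_{m,l}\|_{L^{p'}}\le C$ if $l>s_+$.

Now take $m=J+1$ and $v\in U_J$. Steps 1 and 2 give

$$c\le\Big|\int(f-v)\Phi_{m,0}\Big|=\Big|\int\partial_1^l(f-v)\,\Phi_{m,l}\Big|
\le\|\partial_1^l(f-v)\|_{L^p}\|\Phi_{m,l}\|_{L^{p'}}.$$

The choice $l=0$ proves (13), and $l>s_+$ proves (14). ■

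### E. Order and Density

*Theorem 3:* Let $D\ge1$.

1. For $\rho\ge1$ and $1\le p\le\infty$, we have $s_-\le s_*\le s_+$. In particular, as $\rho\to\infty$ with $D$ fixed,

$$s_*=\frac{\pi^2\rho^2}{3\ln2}+O\big(e^{-\pi^2\rho^2/9}\big).$$

2. For $\rho\ge1$ and $1\le p<\infty$, the finite networks are dense in $W^{l,p}(\mathbb R^D)$ if $l<s_-$, and are not dense if $l>s_+$.

3. For $0<\rho<1$, we have $s_*<20$, and density fails for every $l\ge20$.

*Proof:* Parts 1 and 2 follow from Theorem 1, Corollary 1, and Theorem 2.

For part 3, choose an integer $n$ with $\rho'=2^n\rho\in[1,2)$. A unit of layer $j$ for the ratio $\rho$ is also a unit of layer $j+n$ for the ratio $\rho'$. Apply Theorem 2 with $\rho'$, for which (2) gives $s_+<18.99+0.84<20$. ■

## IV. Application to Specific Networks

Table I evaluates (2). Lower bounds are rounded down and upper bounds up.

TABLE I
BOUNDS ON THE ORDER

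| $\rho$ | $s_-$, $D=2$ | $s_-$, $D=1$ | $s_0$ | $s_+$, any $D$ |
|---|---|---|---|---|
| 1 | 3.79 | 4.27 | 4.746 | 5.58 |
| $\sqrt2$ | 9.28 | 9.38 | 9.493 | 9.79 |
| 1.465 | 10.02 | 10.10 | 10.187 | 10.45 |
| 2 | 18.97 | 18.98 | 18.985 | 19.03 |

The ratio used for surfaces in [1] is $\rho=1.465$. For $D\le2$, the order lies between 10.02 and 10.45. The finite networks are dense in $W^{l,p}$, $1\le p<\infty$, exactly when $l\le10$.

This also sharpens the non-nesting theorem of [1]. The function $g(x/2)$ is a unit of the next coarser layer. All the finer layers together approximate it uniformly with its first ten derivatives. By (14), they cannot approximate its eleventh derivative $\partial_1^{11}$ uniformly, however many units are used. Convergence with all derivatives, stated in the Appendix of [1] for continuous convolutions, therefore has no counterpart for these targets on the grids.

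The ratio $\rho=\sqrt2$ gives the standard Gaussian. Here $s_->9.07$ for $D\le4$, and $s_+<9.79$. The spanning question of [8] thus has the following answer for this system.

*Corollary 2:* Let $D\le4$ and $1\le p<\infty$. The functions

$$e^{-|2^jx-k|^2/2},\qquad j\ge0,\ k\in\mathbb Z^D,$$

span a dense subspace of $W^{l,p}(\mathbb R^D)$ if and only if $l\le9$.

By dilation, the same holds if the layers start at any other index.

## V. Discussion

### A. Origin of the Constant

The following picture explains the value of $s_0$; the proofs do not depend on it. A layer which reproduces a frequency $\xi\in(0,\frac12)$ also produces an alias at $1-\xi$, with relative amplitude $q^{1-2\xi}$. The next layer sees this alias at the normalized frequency $(1-\xi)/2$, and produces a new alias while removing it. The map $\xi\mapsto(1-\xi)/2$ has the attracting fixed point $1/3$, where the reduction per layer is $q^{1/3}=2^{-s_0}$. Theorem 2 shows that coordinating the weights across layers can do very little to improve this rate.

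### B. Choice of the Weights

For the targets of Theorem 2 and $\rho\ge1$, the two theorems give

$$c\,2^{-Js_+}\le E_J(f)_p\le\|r_J\|_{L^p}\le C\,2^{-Js_-}.$$

Joint optimization of all layers can thus improve the order of layer-by-layer interpolation by at most $s_+-s_-$. The lower bound also applies to the local averaging and unit insertion rules of [1]. We do not claim that those rules attain $s_-$.

The obstruction persists in the periodic setting. Let $D=1$, $\rho\ge1$, and $f(x)=\cos2\pi\xi x$, where $\xi\in(0,\frac12)$ and $N\xi$ is an integer for some positive integer $N$. By (11), the trigonometric polynomial $\sum_ku_{J+1}(\xi,k)e^{-2\pi i(\xi+k)x}$ has zero mean against every network in $U_J$ whose layers have period $N$. Its mean against $f$ is $1/2$. Lemma 4 gives

$$\|f-v\|_{L^\infty}\ge\frac{\Lambda^{-J-1}}{2\Psi(\xi)}.$$

On these targets, the scheme of [7] has order at most 9.79. It cannot inherit the faster-than-algebraic convergence of the convolution scheme in [4].

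### C. Scope

The exact value of $s_*$ within $[s_-,s_+]$ is not determined here. The lower bound uses the alignment of the grids in (1), and it does not cover grids shifted from layer to layer.

It is also essential that the error is measured on the whole space or on a full period. On a bounded box, one layer with unrestricted weights and centers throughout $\mathbb Z^D$ is already dense. Indeed, its finite networks are $g(x)$ times the Laurent polynomials in the variables $e^{2x_i/\rho^2}$.

## VI. Conclusion

A Gaussian hierarchy on aligned dyadic grids in $\mathbb R^D$ has a finite approximation order, although each of its units is analytic. For fixed dimension, the order is $\pi^2\rho^2/(3\ln2)$ up to an error exponentially small in $\rho^2$, and the same threshold governs density in Sobolev spaces. The ratio of scale to spacing therefore sets a limit which no learning rule can exceed, and residual interpolation nearly reaches it when that ratio is large.

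## Appendix: Proof of Lemma 2

Put

$$\varepsilon=q^{3/4}<6.2\cdot10^{-4},\qquad \theta(z)=q^{3(1-2z)},\qquad d_n=\frac{4^n-1}{3}.$$

The $d_n$ are integers with $d_n\ge n$, and $|\theta|<1$ in $\Delta$. For a given $m$ and $n\ge1$, write

$$H_n(z)=q^{-4^nz^2}F_{m,n}(z),\qquad G_n=H_{n+1}/H_1.$$

Let $\tilde H_n$ denote the corresponding function for $m+1$. Equations (6) and (9) become

$$b_m(z)=q^{2z-1}\frac{H_1(z_0)}{H_1(z_1)},\qquad 
\tilde H_n(z)=H_{n+1}(z_0)-\theta(z)^{d_n}H_1(z_0)G_n(z_1).\tag{16}$$

We prove by induction on $m$ that, throughout $\Delta$ and for all $n\ge1$:

(a) $|H_n-1|\le4^{n+1}|\theta|^{d_n}$;

(b) $|H_1|\ge(1-41\varepsilon)(1-|\theta|)$;

(c) $|G_n|\le2\cdot4^n$.

For $m=0$, all $H_n$ equal 1, and the claims hold. Assume them for $m$. By (b), the next step of the recursion is defined and holomorphic. Note that (a) implies

$$|H_n-1|\le16|\theta|\qquad\text{wherever }|\theta|\le\tfrac14.\tag{17}$$

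*Proof of (a).* We have

$$|\theta(z_0)|=q^{3(1-\operatorname{Re}z)}\le\min(|\theta(z)|,\varepsilon^2).$$

In particular, $|H_1(z_0)-1|\le16\varepsilon^2\le\varepsilon$. Since $d_{n+1}\ge d_n+1$, (16) gives

$$|\tilde H_n(z)-1|\le\big(16\varepsilon^2+2(1+\varepsilon)\big)4^n|\theta(z)|^{d_n}\le4^{n+1}|\theta(z)|^{d_n}.$$

*Proof of (b) and (c) for $\operatorname{Re}z\le1/3$.* Here $|\theta(z)|\le q$. The estimate just proved gives $|\tilde H_n(z)-1|\le16q$ for all $n$, which implies both claims.

*Proof of (b) and (c) for $\operatorname{Re}z>1/3$.* Put $\zeta=1-2z$. Then

$$z_0=\frac{1-\zeta}4,\qquad z_1=\frac{1+\zeta}4,\qquad |\zeta|\le\sqrt2\operatorname{Re}\zeta<\frac12.$$

Both points lie in the disk of center $1/4$ and radius $1/8$. This disk is contained in $\Delta$, and $|\theta|\le\varepsilon$ on it. By (17), on this disk,

$$|G_n-1|\le\frac{32\varepsilon}{1-16\varepsilon}\le33\varepsilon .$$

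As a function of $\zeta$, the difference $G_n(z_0)-G_n(z_1)$ is holomorphic for $|\zeta|<1/2$, is bounded by $66\varepsilon$, and vanishes at 0. The Schwarz lemma gives

$$|G_n(z_0)-G_n(z_1)|\le132\,\varepsilon|\zeta|.\tag{18}$$

Write $\theta=\theta(z)=e^{-3\pi^2\rho^2\zeta}$. The inequality $te^{-t}\le1-e^{-t}$ gives

$$|\zeta\theta|\le\frac{\sqrt2}{3\pi^2\rho^2}(1-|\theta|)\le\frac{|1-\theta|}{20}.\tag{19}$$

Now rewrite (16) as

$$\frac{\tilde H_n(z)}{H_1(z_0)(1-\theta)}
=(1+\theta+\dots+\theta^{d_n-1})G_n(z_0)+\frac{\theta^{d_n}\big(G_n(z_0)-G_n(z_1)\big)}{1-\theta}.$$

By (18) and (19), the last term has modulus at most $7\varepsilon$. The right side therefore has modulus at most $(1+40\varepsilon)d_n$ for every $n$, and at least $1-40\varepsilon$ for $n=1$. Consequently,

$$|\tilde H_1(z)|\ge(1-\varepsilon)(1-40\varepsilon)|1-\theta|\ge(1-41\varepsilon)(1-|\theta|)$$

and

$$\Big|\frac{\tilde H_{n+1}(z)}{\tilde H_1(z)}\Big|\le\frac{1+40\varepsilon}{1-40\varepsilon}\cdot\frac{4^{n+1}}3\le2\cdot4^n.$$

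This completes the induction.

By (b), $F_{m,1}$ has no zeros in $\Delta$. With $\xi=\operatorname{Re}z$, we have $|\theta(z_1)|=q^{3\xi}$, so (16) and (b) give

$$|b_m(z)|\le\frac{1+\varepsilon}{1-41\varepsilon}\cdot\frac{q^{2\xi-1}}{1-q^{3\xi}}
\le\frac{q^{2\xi-1}}{(1-42\varepsilon)(1-q^{3\xi})}.$$

Since $q^{5/12}\le e^{-5\pi^2/12}<1/42$, we have $42\varepsilon\le q^{1/3}$, and (10) follows. Finally, for real $\xi\in(0,\frac13]$, the value $H_1(\xi)$ is real, and (17) gives $H_1(\xi)\ge1-16q\ge1/2$. ■
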